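# SHARP THRESHOLDS FOR ADAPTIVE CONTROL OF MARKOV CHAINS WITH A COMMON LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov chain on a countable state space has at most $K$ controls in each state. The logarithms of its transition probabilities are uniformly Lipschitz in an unknown parameter $\alpha$, which ranges over a compact set with covering numbers $O(\varepsilon^{-d})$. For each $\alpha$ a stationary law $\zeta(\alpha)$ is given. When $\alpha$ is the true value, this law satisfies a polynomial drift inequality of order $r\ge1$, with a Lyapunov function that does not depend on $\alpha$. It may be unstable for other parameter values, and no identifiability is assumed.

Put $D=(K-1)d/2$. If $r>D$, an adaptive law can make the chain recurrent, with any return-time tail exponent below $(\sqrt r-\sqrt D)^2/K$. If $r>D+1$, an adaptive law can keep the empirical measures tight and do as well as $\zeta(\alpha)$ for a given bounded average cost, almost surely and for every $\alpha$. For every $K\ge2$ and every integer $d\ge1$, examples show that neither threshold nor the exponent can be improved by any control law. Unrandomized maximum likelihood control can fail however large $r$ is.

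## 1. INTRODUCTION

The object of study is a controlled Markov chain $\{x_n\}$ specified by

(i) a state space $S=\{1,2,\dots\}$, with base state $o=1$,

(ii) for each state $i$, a set $Z(i)$ of at most $K$ controls, where $K\ge2$,

(iii) a compact metric space $A$ of parameters, with distance written $|\alpha-\beta|$,

(iv) transition probabilities $p(i,j;z,\alpha)$,

(v) for each $\alpha\in A$, a stationary law $\zeta(\alpha,i)\in Z(i)$, which one would use if $\alpha$ were known.

Three assumptions are in force.

**A1.** For some $d>0$, the space $A$ has an $\varepsilon$-net of size $O(\varepsilon^{-d})$ as $\varepsilon\to0$.

**A2.** There is $L$ such that $p(i,j;z,\alpha)\le e^{L|\alpha-\beta|}p(i,j;z,\beta)$ for all $i,j,z,\alpha,\beta$.

**A3.** There are $r\ge1$, $\lambda>0$ and $V:S\to[1,\infty)$ such that, for all $i$ and $\alpha$,
$$\sum_{j\ne o}p(i,j;\zeta(\alpha,i),\alpha)V(j)\le V(i)-\lambda V(i)^{1-1/r}.$$

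A3 is the usual criterion for the return time to have $r$ moments [2]. For $r=1$ it is Foster's criterion. It concerns only the case in which the control is designed for the true parameter. No continuity of $\zeta$ is required.

A *control law* assigns to each history $h_n=(x_0,z_0,\dots,x_n)$ a distribution for $z_n\in Z(x_n)$. It does not depend on $\alpha$. The initial state is fixed, and $P_\alpha$ denotes the resulting probability when $\alpha$ is true. Let $\tau=\min\{n\ge1:x_n=o\}$.

Borkar and Varaiya [1] introduced a sample path form of stability, *condition T*, which reads
$$\lim_{l\to\infty}\ \limsup_{n\to\infty}\frac1n\#\{t<n:x_t>l\}=0\quad\text{a.s.}$$
They derive it, for every control law, from a uniform bound on hitting times under all stationary laws. In their setting a wrong estimate costs performance but never stability. We ask how much stability the laws $\zeta(\alpha)$ must have when a wrong estimate can drive the chain away. The answer involves the numbers
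$$D=\frac{(K-1)d}{2},\qquad s^*(r)=\frac{(\sqrt r-\sqrt D)^2}{K}.$$

(a) If $r>D$, one law makes $o$ recurrent for every $\alpha$. If $r<D$, there is a model in which every law escapes to infinity, for some $\alpha$, with probability close to one (Theorems 4.1 and 5.1).

(b) For $r>D$, the bound $P_\alpha(\tau>n)=O(n^{-s})$ can be achieved for all $\alpha$ when $s<s^*(r)$. For each $s>s^*(r)$ there is a model in which it cannot (the same theorems).

(c) If $r>D+1$, then for a given bounded cost one law satisfies condition T and does as well as $\zeta(\alpha)$, for every $\alpha$. If $r<D+1$, there is a model in which every law fails in both respects (Theorems 4.2 and 5.2).

The negative examples satisfy A1–A3 with $A=[0,1]^d$, for any integer $d\ge1$. The cases of equality are not decided here.

Mandl [3] treated finite chains under an identifiability condition, which Kumar and Becker [4] removed for finite parameter sets. On countable spaces, stability is usually supplied by hypothesis. This is so in [1], whose assumptions are weaker than ours in other respects, since they allow compact control sets and merely continuous dependence on $\alpha$. Adler and Subramanian [5] assume that the optimal law for each parameter makes every model in the family geometrically ergodic. Liu, Xie and Modiano [6] assume that a stabilizing law is known, and Shah, Xie and Xu [7] use a simulator. Ayesta et al. [8] show that particular learning rules can be unstable. Closest in spirit to the present results are the limits of feedback found by Guo [9] and by Xie and Guo [10] for nonlinear autoregressions, where the critical quantity is the growth of the nonlinearity.

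Several ingredients are borrowed. Our laws are built from weighted votes [11]. A factor proportional to the number of actions is familiar in learning with partial feedback [12, 13], as is the coding cost $\frac d2\log n$ [14]. Fractional powers of the likelihood appear in [15], and power sums of a prior govern the moments of guessing in [16]. The examples use Lamperti's critical random walks [17].

Section 2 introduces a class of comparison processes. Section 3 shows how to transfer a bound from these processes to an adaptive law, and Section 4 applies the transfer. Section 5 contains the examples, and Section 6 some comments.

## 2. RECURRENCE OF MATCHED PROCESSES

**Definition 2.1.** A *recommendation* is a map $\xi(\beta,h_n)\in Z(x_n)$, defined for parameters $\beta$ and histories $h_n$. A probability $Q$ on paths is *matched* to $\xi$ if, at each time $n$, the control $z_n$ is a function of $h_n$, and the conditional distribution of $x_{n+1}$ is a finite mixture of distributions $p(x_n,\cdot\,;z_n,\beta)$ with $\xi(\beta,h_n)=z_n$.

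Thus the parameter of a matched process may change at every step, but the control always suits it. We regard $\zeta$ as a recommendation that depends only on the last state.

**Lemma 2.1.** If $Q$ is matched to $\zeta$, then $E_Q\tau^r\le(r/\lambda)^rV(x_0)$.

*Proof.* Put $v_n=V(x_n)$ for $n<\tau$, and $v_\tau=0$. A3 is preserved by mixtures, so $E_Q[v_{n+1}\mid h_n]\le v_n-\lambda v_n^{1-1/r}$ on $\{n<\tau\}$. For $t\ge0$ the function $v\mapsto(v^{1/r}+t)^r$ is increasing and concave. Also $(v-\lambda v^{1-1/r})^{1/r}\le v^{1/r}-\lambda/r$. By Jensen's inequality, $(v_n^{1/r}+\lambda n/r)^r$, stopped at $\tau$, is a supermartingale. Hence $E_Q(\lambda(n\wedge\tau)/r)^r\le V(x_0)$ for every $n$. ∎

Define $W(o)=0$ and $W(i)=(r/\lambda)V(i)^{1/r}$ for $i\neq o$. Let $\sigma_m$ be the first $n\ge1$ at which $x_n=o$, or $x_n>m$, or $n=m$.

**Lemma 2.2.** Let $r>1$. There are numbers $\delta_m\to0$ such that, for every $\beta$, the chain started at $o$ with parameter $\beta$ and law $\zeta(\beta)$ satisfies
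$$E\,\#\{n<\tau:x_n>m\}\le\delta_m,\qquad E\tau-E\sigma_m\le EW(x_{\sigma_m})\le\delta_m .$$

*Proof.* Let $F_m$ be the event that $\tau>m$ or that $x_n>m$ for some $n<\tau$. By A2 and the finiteness of the control sets, the distribution of $(x_1,\dots,x_t)$ is dominated, for each fixed $t$, by a finite measure independent of $\beta$. Together with Lemma 2.1 this gives $\sup_\beta P(F_m)\to0$.

The count in the first assertion is at most $\tau1_{F_m}$. The variable $W(x_{\sigma_m})$ vanishes off $F_m$, and its $r$th moment is at most $(r/\lambda)^rV(o)$ by A3. Hölder's inequality now provides $\delta_m$. The bound on $E\tau-E\sigma_m$ is Lemma 2.1 applied at time $\sigma_m$. ∎

## 3. LIKELIHOODS AND VOTING

Put $B=\exp(L\operatorname{diam}A)$. Fix $\theta,\eta\in(0,1)$ with
$$\frac{(K-1)\theta}{1-\theta}<1-\eta. \tag{3.1}$$
This forces $\theta<1/K$. The constants in our theorems come from the following inequality.

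**Lemma 3.1.** There are $\eta'\in(0,\eta)$ and $\delta>0$, depending only on $K,B,\theta,\eta$, with the following property. Let $X>0$ be a random variable on a finite probability space with a partition $\mathcal P$. Suppose that the ratio of two values of $X$ is always at most $B$, and is at most $e^\delta$ within a block of $\mathcal P$. Let $G$ be an event of probability at least $1/K$, and put
$$q=E[X\mid G],\qquad \tilde q=\frac{EX-\theta q}{1-\theta}.$$
Then
$$\Big(E\big[E(X^\eta\mid\mathcal P)^{\eta'/\eta}\big]\Big)^{1/\eta'}\le q^\theta\tilde q^{\,1-\theta}. \tag{3.2}$$

*Proof.* By homogeneity assume $EX=1$, so that $1/B\le q\le K$. Define
$$M_t(q)=\Big[\frac{q^t}K+\frac{K-1}K\Big(\frac{K-q}{K-1}\Big)^t\Big]^{1/t},\qquad f_t(q)=q^t\Big(\frac{1-tq}{1-t}\Big)^{1-t},$$
the first for $0<t<1$ and the second for $0<t\le1/K$. The right side of (3.2) is $f_\theta(q)$.

The underlying probability can be written as $\frac1KP(\cdot\mid G)+\frac{K-1}KP'$ with $P'$ a probability. Jensen's inequality in each part gives $(EX^t)^{1/t}\le M_t(q)$. The left side of (3.2) is at most $(EX^\eta)^{1/\eta}$, because $\eta'<\eta$. It is also at most $e^\delta(EX^{\eta'})^{1/\eta'}$, by the hypothesis on blocks. It therefore suffices to arrange that
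$$\min\{M_\eta(q),\ e^\delta M_{\eta'}(q)\}\le f_\theta(q)\quad\text{on }[1/B,K].$$

Up to terms $O(|q-1|^3)$,
$$\log M_\eta(q)=-\frac{1-\eta}{2(K-1)}(q-1)^2,\qquad \log f_\theta(q)=-\frac{\theta}{2(1-\theta)}(q-1)^2 .$$
By (3.1), $M_\eta\le f_\theta$ on an open interval $U$ containing $1$.

Next, with $y=(1-tq)/(1-t)$,
$$\frac{\partial}{\partial t}\log f_t(q)=\log\frac qy+1-\frac qy<0\qquad(q\ne1,\ t<1/K).$$
Thus $f_{1/K}<f_\theta$ on the compact set $[1/B,K]\setminus U$. As $t\downarrow0$, the power mean $M_t$ decreases to the geometric mean $f_{1/K}$, uniformly by Dini's theorem. Hence $e^\delta M_{\eta'}\le f_\theta$ on that compact set once $\eta'$ and $\delta$ are small. ∎

Fix a recommendation $\xi$. Call a control law *admissible* if at each history $h$ it uses only controls in $\{\xi(\beta,h):\beta\in A\}$.

**Lemma 3.2.** There is a constant $C$ with the following property. For any finite list $\beta_1,\dots,\beta_N$ of parameters, repetitions allowed, and any weights $w_l>0$, there are an admissible law and a matched $Q$ such that
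$$\sum_l w_lP_{\beta_l}(F)\le C\Big(\sum_lw_l^\eta\Big)^{1/\eta}Q(F)^\theta$$
for every $n$ and every set $F$ of histories $h_n$.

*Proof.* Partition $A$ into $M$ blocks, on each of which $L|\alpha-\beta|\le\delta$. This partitions the indices $l$; discard empty blocks. For a positive vector $u=(u_l)$ put
$$U_b=\sum_{l\in b}u_l^\eta,\qquad \Psi(u)=\Big(\sum_bU_b^{\eta'/\eta}\Big)^{1/\eta'},$$
where $b$ runs over the blocks. Then
$$\sum_lu_l\le\Psi(u)\le M^{1/\eta'}\Big(\sum_lu_l^\eta\Big)^{1/\eta}. \tag{3.3}$$

By A2 the impossible transitions are the same for all parameters, and we ignore them. At the history $h_n$ form the weighted likelihoods and the votes
$$u_l(h_n)=w_l\prod_{t<n}p(x_t,x_{t+1};z_t,\beta_l),\qquad \nu_l=\frac{U_b^{\eta'/\eta}}{\sum_{b'}U_{b'}^{\eta'/\eta}}\cdot\frac{u_l^\eta}{U_b}\quad(l\in b).$$
The votes sum to one. Let $z_n$ be a control whose set of supporters $G=\{l:\xi(\beta_l,h_n)=z_n\}$ has the largest vote. Then $\nu(G)\ge1/K$.

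For each possible next state $j$, apply Lemma 3.1 under $\nu$ to $X_l=p(x_n,j;z_n,\beta_l)$. The resulting numbers $q(j)$ and $\tilde q(j)$ are both probability distributions in $j$. The left side of (3.2) equals $\Psi(u(h_{n+1}))/\Psi(u(h_n))$.

Let $Q$ and $\tilde Q$ be the processes that use these controls and have transitions $q$ and $\tilde q$. Then $Q$ is matched. Multiplying (3.2) along a history generated by the law gives
$$\sum_lw_lP_{\beta_l}(h_n)\le\Psi(u(h_n))\le\Psi(w)\,Q(h_n)^\theta\,\tilde Q(h_n)^{1-\theta}.$$
Sum over $F$, and use Hölder's inequality and (3.3). ∎

The next theorem does not use A3.

**Theorem 3.1.** Let $F_k$, $k\ge1$, be sets of histories $h_{2^k}$. Suppose that $Q(F_k)\le C2^{-kt}$ for all $k$ and all $Q$ matched to $\xi$, where $t>D$. Then for every $0<s<s^*(t)$ there are an admissible law and a constant $C'$ such that
$$P_\alpha(F_k)\le C'2^{-ks}\quad\text{for all }k\text{ and all }\alpha\in A.$$

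*Proof.* Take $\theta=(1-\sqrt{D/t})/K$ and write $\gamma=1/\eta-1$. Condition (3.1) says that $\gamma>(K-1)\theta/(1-K\theta)$. As $\gamma$ decreases to this bound,
$$\theta t-\frac{\gamma d}2\ \longrightarrow\ \theta\Big(t-\frac D{1-K\theta}\Big)=s^*(t).$$
So we may choose $\eta$ and $s'$ with $s<s'<\theta t-\gamma d/2$.

Let $A_k$ be a $2^{-k/2}$-net with $|A_k|=O(2^{kd/2})$. For $\beta\in A_k$ consider the loss $\ell_{k,\beta}=2^{ks'}P_\beta(F_k)$, a function of the law. Let $\mu$ be a finitely supported probability on the pairs $(k,\beta)$, and put
$$w_{k,\beta}=\mu_{k,\beta}\,(k^2|A_k|)^{-\gamma}.$$
Since $\gamma\eta=1-\eta$, Hölder's inequality gives $\sum w_{k,\beta}^\eta\le(\sum k^{-2})^{1-\eta}\le2$. The law of Lemma 3.2 for these weights therefore satisfies
$$\sum_{k,\beta}\mu_{k,\beta}\ell_{k,\beta}\le C_1\sum_k2^{ks'}(k^2|A_k|)^\gamma2^{-k\theta t}=:C_2<\infty, \tag{3.4}$$
with $C_2$ independent of $\mu$.

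We now remove $\mu$ by a minimax argument. A law $\pi$ enters each $P_\beta$ linearly through the products $\prod_{m<n}\pi(z_m\mid h_m)$. A convex combination of two such families of products again comes from a law, which is admissible if both laws are. Thus, on any finite set of pairs $(k,\beta)$, the attainable loss vectors form a convex set. If none had all coordinates at most $C_2+1$, a separating hyperplane would give a $\mu$ contradicting (3.4).

The admissible laws form a countable product of simplices, which is compact. Each loss is lower semicontinuous, being a sum of nonnegative continuous functions. By the finite intersection property, one admissible law has $\ell_{k,\beta}\le C_2+1$ for all pairs.

Finally let $\alpha\in A$, and choose $\beta\in A_k$ with $|\alpha-\beta|\le2^{-k/2}$. Under $P_\beta$, the one-step likelihood ratio of $\alpha$ to $\beta$ has conditional mean one, and its logarithm is bounded in modulus by $L2^{-k/2}$. For fixed $a>1$, its conditional $a$th moment is therefore $1+O(2^{-k})$. The likelihood ratio over $2^k$ steps thus has bounded $a$th moment, and
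$$P_\alpha(F_k)\le C_aP_\beta(F_k)^{1-1/a}.$$
Choose $a$ with $s'(1-1/a)\ge s$. ∎

## 4. ADAPTIVE CONTROL

**Theorem 4.1.** Assume A1–A3 with $r>D$, and let $0<s<s^*(r)$. There is a control law under which
$$\sup_{\alpha\in A}P_\alpha(\tau>n)=O(n^{-s}),$$
and under which $o$ is visited infinitely often, $P_\alpha$-a.s., for every $\alpha$.

*Proof.* By Lemma 2.1, Theorem 3.1 applies with $\xi=\zeta$, $F_k=\{\tau>2^k\}$ and $t=r$. This gives the tail bound for any initial state. At each visit to $o$, restart with the law obtained for the initial state $o$. ∎

Restarting gives finite mean return times when $s^*(r)>1$. A law that keeps its memory achieves sample path stability under a weaker condition.

Let $c(i,j,z)$ be a bounded cost. Write $J(\alpha)$ for the average cost of $\zeta(\alpha)$ when $\alpha$ is true. It equals the expected cost of an excursion from $o$ divided by $E\tau$.

**Theorem 4.2.** Assume A1–A3 with $r>D+1$. There is a control law such that, for every $\alpha\in A$, condition T holds and
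$$\limsup_{n\to\infty}\frac1n\sum_{t<n}c(x_t,x_{t+1},z_t)\le J(\alpha)\qquad P_\alpha\text{-a.s.}$$
In particular, the law is self-optimizing if each $\zeta(\alpha)$ is optimal for its own parameter.

*Proof.* We may assume $0\le c\le1$ and, by Theorem 4.1, $x_0=o$.

*Step 1: trials.* An *$m$-plan* is the restriction of some $\zeta(\beta)$ to $\{1,\dots,m\}$. There are at most $K^m$ of them. A *trial* starts at $o$ and follows an $m$-plan until time $\sigma_m$. It is followed by a *recovery*, possibly empty, which lasts until the chain is at $o$.

The *record* of a trial is the vector consisting of its length, its cost, the value $W(x_{\sigma_m})$, and the counts $\#\{n<\sigma_m:x_n>l\}$ for $l\ge1$. These counts vanish for $l\ge m$. We measure records in the maximum norm.

By A2 and A3, $\sum_{j\ne o}p(i,j;\zeta(\beta,i),\alpha)V(j)\le BV(i)$ for all $\alpha,\beta$. Hence the record has $r$th moment at most some $B_m<\infty$, even if the steps are driven by varying mixtures of parameters. Take $B_m\ge1$ nondecreasing.

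*Step 2: the schedule.* Round $m$ begins with $n_m$ *test trials* of every $m$-plan. Choose $n_m$ nondecreasing and so large that, for every $\alpha$, averages of $n_m$ independent records are within $1/m$ of their means, for all the plans, with probability at least $1-2^{-m}$. The moment bound makes this possible, since $r>1$.

Call $\beta$ *consistent* if its mean records are within $1/m$ of the observed averages for all $m$-plans. In the spirit of [4], choose a consistent $\beta_m$ for which $J(\beta_m)$ is within $1/m$ of the infimum over consistent parameters. If none is consistent, choose arbitrarily. The round ends with
$$N_m=\big\lceil\exp(mB_{m+1}K^{m+1}n_{m+1})\big\rceil$$
trials of the $m$-plan given by $\zeta(\beta_m)$.

With this choice, the $j$th trial overall has length $O(\log j)$, and its record has $r$th moment $O(\log j)$. The mean records of the test trials among the first $j$ trials add up to $O(\log j)$.

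Define a recommendation $\xi$ as follows. During a trial, all parameters recommend the control of the current plan. During a recovery, $\beta$ recommends $\zeta(\beta,x_n)$. Every admissible law then carries out the schedule.

*Step 3: the recoveries.* Let $W_j$ be the value of $W$ at the end of trial $j$, and $T_j$ the length of the following recovery. Let $j(n)\le n$ be the number of trials completed by time $n$, and $R_n$ the time spent in recoveries before $n$.

Choose $\varepsilon>0$ with $r(1-\varepsilon)-1>D$. Put $N=2^k$ and $b=N^{1-\varepsilon}$, and let $F_k$ be the event that
$$R_n>2\sum_{j\le j(n)}W_j+b\log^2N\quad\text{for some }n\le N .$$

Let $Q$ be matched to $\xi$. By Lemma 2.1, given the history at the end of trial $j$, the variable $T_j$ has $r$th moment at most $W_j^r$ and mean at most $W_j$. Hence
$$Q\big(\max_{j\le N}T_j>b\big)=O(Nb^{-r}\log N).$$
Since $e^u\le1+2u$ on $[0,1]$, the sequence $\exp\big(b^{-1}\sum_{i\le j}(T_i\wedge b-2W_i)\big)$ is a supermartingale. Its maximal inequality gives
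$$Q(F_k)\le O(Nb^{-r}\log N)+e^{-\log^2N}=O(2^{-kt})$$
for some $t>D$, uniformly in $Q$.

Take the law supplied by Theorem 3.1, and fix $\alpha$. By the Borel–Cantelli lemma,
$$R_n\le2\sum_{j\le j(n)}W_j+o(n)\qquad P_\alpha\text{-a.s.} \tag{4.1}$$
In particular every recovery ends, since otherwise $R_n\sim n$ while the sum stays constant.

*Step 4: the averages.* Given the past, each trial has the distribution determined by its plan and by $\alpha$. So almost surely $\alpha$ is consistent in all late rounds. In such a round $J(\beta_m)\le J(\alpha)+1/m$, and the mean records of the chosen plan under $\alpha$ and under $\beta_m$ differ by at most $2/m$. By Lemma 2.2, the trials of that plan have the following properties under $\alpha$:

- the mean of $W_j$ is at most $\delta_m+2/m$;
- the mean time spent above $l$ is at most $\delta_l+2/m$;
- the mean cost is at most $J(\alpha)+o(1)$ times the mean length.

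We use the strong law for martingale differences [18, Theorem 2.18]: if $\sum_jE|Y_j|^a/j^a<\infty$ for some $a\in[1,2]$, then $j^{-1}\sum_{i\le j}Y_i\to0$ a.s. With $a=\min(r,2)$, it lets us replace each coordinate of the records by its conditional mean, with total error $o(n)$ up to time $n$. The test trials and the unfinished trial also contribute $o(n)$.

It follows that $\sum_{j\le j(n)}W_j=o(n)$, and so $R_n=o(n)$ by (4.1). The time spent above $l$ is therefore at most $\delta_ln+o(n)$, and the total cost is at most $J(\alpha)n+o(n)$. ∎

## 5. INADEQUATE DRIFT

In this section $d$ is a positive integer and $A=[0,1]^d$. The basic example is a single queue with $K$ modes of service. At each step a random label is observed, and the label and $\alpha$ together determine which mode works.

Choose numbers
$$0<r_0<r_1,\qquad 0<b\le2r_1,\qquad b<2\sqrt{Dr_1},$$
and put
$$a=2r_1-b,\qquad \Delta=\frac{Kb}{K-1},\qquad I=\frac{b^2}{2(K-1)}.$$
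Then $I<dr_1$. Fix $d'\in(0,d)$ with $I<d'r_1$.

Let $\mathcal C\subset A$ be the product of $d$ copies of the two-piece Cantor set with ratio $\rho=2^{-d/d'}<\frac12$. Let $\mu$ be its uniform measure. For an integer $y\ge1$, the *$y$-cells* are the pieces of $\mathcal C$ of generation $l$, where $l$ is the largest integer with $\rho^l\ge1/y$. Each has measure between $y^{-d'}$ and $(\rho y)^{-d'}$. Distinct $y$-cells are at distance at least $c_0/y$, where $c_0=1-2\rho$.

A *label* $\omega$ at height $y$ assigns a control in $\{1,\dots,K\}$ to each $y$-cell. Let $G_z$ be the set of points of $A$ that have a nearest $y$-cell to which $\omega$ assigns $z$. Define
$$g=g(\alpha,y,\omega,z)=\big(1-2y\operatorname{dist}(\alpha,G_z)/c_0\big)^+,$$
with $g=0$ if $G_z$ is empty. This function has three properties:

- $g/y$ is Lipschitz in $\alpha$, with constant $2/c_0$.
- For every $\alpha\in A$ some control has $g=1$. Let $\zeta(\alpha)$ choose such a control.
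- For $\alpha\in\mathcal C$, $g$ is the indicator that $\omega$ assigns $z$ to the cell of $\alpha$.

The *walk* has states $(y,\omega)$ with $y\ge y_*$. Under control $z$ it moves to height $y\pm1$ with probability $\frac12(1\pm v/y)$, where
$$v=\tfrac12+r_1-\Delta(g-1/K)-ag .$$
It then receives a fresh, uniformly distributed label. It is killed if it falls below $y_*$.

We also need two auxiliary probabilities for the walk, under the same control law. Under $\tilde P_\alpha$ the coefficient $v$ is replaced by $\tilde v=v+ag$. Under $P^0$ it is replaced by $v^0=\frac12+r_1$, so that $P^0$ does not depend on $\alpha$.

Take $y_*$ so large that all three coefficients are at most $y_*/2$ in modulus. Then A2 holds. When $g=1$ we have $v=\frac12-r_1$, and the expected next value of $y^{2r_0}$ is
$$y^{2r_0}\big[1-2r_0(r_1-r_0)y^{-2}+O(y^{-3})\big]\le y^{2r_0}(1-\lambda y^{-2}) \tag{5.1}$$
for some $\lambda\in(0,\frac12]$, after increasing $y_*$ if necessary.

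Let $\Lambda_n$ and $\Gamma_n$ be the likelihood ratios of $\tilde P_\alpha$ to $P^0$ and to $P_\alpha$, respectively, over the first $n$ steps.

**Lemma 5.1.** For every $\varepsilon>0$ there are positive constants $\kappa,Y,C$ with the following property. Let $y_0\ge Y$, with a uniform initial label. Let $\nu$ be a probability on $\mathcal C$ that gives each $y$-cell mass at most $\kappa(y_0/y)^{d'}$, for every $y\ge y_*$. Then, for any control law, the following holds with probability at least $1-\varepsilon$ under the joint distribution $\tilde P=\nu(d\alpha)\tilde P_\alpha$. The walk is never killed, $y_n\to\infty$, and for all $n\ge1$
$$y_n\le Cy_0\,n^{1/2+\varepsilon},\qquad \Gamma_n\le Cn^{a^2/(4Kr_1)+\varepsilon}.$$

*Proof.* All sums stop when the walk is killed. Put $u_n=\sum_{t<n}y_t^{-2}$. Let $\mathcal G_n$ be generated by $\alpha$ and the history up to $y_n$, excluding the label $\omega_n$. Let $g_n$ be the value of $g$ at step $n$, and put
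$$\pi_n=\tilde P(g_n=1\mid\mathcal G_n),\qquad \chi_n=y_{n+1}-y_n-\tilde v_n/y_n .$$
Fix a small $\delta>0$, to be specified below.

*Step 1: fluctuations.* The three sums
$$\sum_{t<n}\frac{\chi_t}{y_t},\qquad\sum_{t<n}\frac{g_t\chi_t}{y_t},\qquad\sum_{t<n}\frac{g_t-\pi_t}{y_t^2} \tag{5.2}$$
are $\tilde P$-martingales with increments bounded by $2/y_t$. If $M_n$ is any of them, then $\exp(\pm\delta M_n/2-\delta^2u_n/2)$ is a supermartingale. So for some $C_1\ge1$ depending only on $\delta$ and $\varepsilon$, with probability at least $1-\varepsilon/2$ all three are bounded in modulus by $\delta u_n+C_1$ for all $n$.

*Step 2: the controller can favor few cells.* Fix the history up to $y_n$. Let $\phi(\omega)\in\mathbb R^K$ be the distribution of $z_n$ when the label is $\omega$. For a $y_n$-cell $e$, define
$$\psi_e(\omega)=\big(1\{\omega(e)=z\}-1/K\big)_{z=1}^K .$$
For uniform $\omega$, the $\psi_e$ are orthogonal in $L^2$, and they and $\phi$ have norm at most one. When $\alpha\in e$, we have $\pi_n-1/K=\langle\phi,\psi_e\rangle$. By Bessel's inequality, at most $\delta^{-2}$ cells satisfy $|\langle\phi,\psi_e\rangle|>\delta$.

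Let $H_n$ be the union of these cells. It is determined by the history, and $\nu(H_n)\le\kappa\delta^{-2}(y_0/y_n)^{d'}$. For a constant $C_2\ge1$, define
$$\Sigma=\sum_ny_n^{-2}\,1\{\alpha\in H_n\}\,1\{\Lambda_n(y_0/y_n)^{d'}\le C_2e^{-\delta u_n}\}.$$
Change measure in each term to $\nu\times P^0$, under which $\alpha$ is independent of the history. This gives
$$\tilde E\Sigma\le C_2\kappa\delta^{-2}\,E^0\sum_ny_n^{-2}e^{-\delta u_n}\le C_2\kappa\delta^{-2}(1+1/\delta).$$
Once $\delta$ and $C_2$ are fixed, choose $\kappa$ so that $\tilde P(\Sigma>1)\le\varepsilon/2$. From now on we work on the event that $\Sigma\le1$ and the bounds of Step 1 hold.

*Step 3: induction.* We claim that for all $n$
$$y_n\ge\max(y_*,1/\delta),\qquad\Lambda_n(y_0/y_n)^{d'}\le C_2e^{-\delta u_n}. \tag{5.3}$$
This holds at $n=0$ if $Y$ is large. Suppose it holds at all times before $n$. Then $\sum_{t<n}y_t^{-2}1\{\alpha\in H_t\}\le1$, and so
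$$\Big|\sum_{t<n}\frac{g_t-1/K}{y_t^2}\Big|\le2\delta u_n+C_1+1. \tag{5.4}$$

For a step $\sigma=\pm1$ from height $y$, write $\sigma=\chi+\tilde v/y$. With $v'$ equal to $v$ or $v^0$, Taylor's formula gives
$$\log\frac{y+\sigma}y=\frac\chi y+\frac{\tilde v-1/2}{y^2}+O(y^{-3}),$$
$$\log\frac{1+\sigma\tilde v/y}{1+\sigma v'/y}=\frac{(\tilde v-v')\chi}y+\frac{(\tilde v-v')^2}{2y^2}+O(y^{-3}).$$
Here $\tilde v-v^0=-\Delta(g-1/K)$, $\tilde v-v=ag$, and $g^2=g$. Also $\Delta^2(K-1)/(2K^2)=I$. Summing, and using the bounds on (5.2) and (5.4), we find that each of
$$\Big|\log\frac{y_n}{y_0}-r_1u_n\Big|,\qquad|\log\Lambda_n-Iu_n|,\qquad\Big|\log\Gamma_n-\frac{a^2}{2K}u_n\Big| \tag{5.5}$$
is at most $C_0(\delta u_n+C_1)$, where $C_0$ depends only on the constants of the walk.

Choose $\delta$ so small that $C_0\delta<r_1$ and $I-d'r_1+(1+d')C_0\delta\le-\delta$. Then take
$$C_2=e^{(1+d')C_0C_1},\qquad Y=e^{C_0C_1}\max(y_*,1/\delta).$$
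With these choices the bounds on (5.5) imply (5.3) at time $n$. Both therefore hold for all $n$.

*Step 4: return to real time.* If $u_n$ were bounded, (5.5) would make $y_n$ bounded, which contradicts the definition of $u_n$. Hence $u_n\to\infty$ and $y_n\to\infty$.

Put $r_2=r_1-C_0\delta$. By (5.5), $u_{n+1}-u_n=O(e^{-2r_2u_n})$. Thus $e^{2r_2u_n}$ has bounded increments, and $u_n\le(2r_2)^{-1}\log n+O(1)$. Substituting this in (5.5) proves the lemma, provided $\delta$ was chosen small enough in terms of $\varepsilon$. ∎

**Theorem 5.1.** Let $K\ge2$ and $d\ge1$ be integers, and let $r\ge1$. In each of the following cases there is a model satisfying A1–A3, with $A=[0,1]^d$ and $x_0=o$, that has the stated property.

(i) If $r<D$ and $\varepsilon>0$: for every control law there is $\alpha$ such that, with $P_\alpha$-probability at least $1-\varepsilon$, the chain never returns to $o$ and visits each state only finitely often.

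(ii) If $r\ge D$ and $s>s^*(r)$: for every control law there is $\alpha$ with $\inf_{n\ge1}n^sP_\alpha(\tau>n)>0$.

*Proof.* Take $r_0=r$. From $o$ the chain moves to a large height $y_0$, with a uniform label. It returns to $o$ when the walk is killed. By (5.1), A3 holds with $V(y,\omega)=y^{2r}$ and $V(o)=2y_0^{2r}$. For large $y_0$, Lemma 5.1 applies with $\nu=\mu$.

For (i), take $r<r_1<D$ and $b=2r_1$. Then $a=0$, so $\tilde P_\alpha=P_\alpha$, and the lemma gives the assertion.

For (ii), take $r_1$ close to $r$ and $b$ close to $2\sqrt{Dr_1}$. Then $a^2/(4Kr_1)$ is close to $s^*(r)$, so we can arrange $a^2/(4Kr_1)+\varepsilon<s$ with $\varepsilon<\frac12$. For some $\alpha$, the event of the lemma has $\tilde P_\alpha$-probability at least $\frac12$. For this $\alpha$,
$$P_\alpha(\tau>n)\ge\tilde E_\alpha\big[\Gamma_n^{-1};\ \text{the walk survives }n\text{ steps}\big]\ge\frac{n^{-s}}{2C}.\qquad∎$$

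In the next example, fine information about $\alpha$ is available only in regions that the chain seldom enters.

**Theorem 5.2.** Let $K\ge2$ and $d\ge1$ be integers, and let $1\le r<D+1$. There are a model satisfying A1–A3, with $A=[0,1]^d$ and $x_0=o$, and a probability $\mu$ on $A$ with the following property. For every control law, for $\mu$-almost every $\alpha$, and for every finite $F\subset S$,
$$\liminf_{n\to\infty}\frac1n\#\{t<n:x_t\in F\}=0\qquad P_\alpha\text{-a.s.}$$
Thus condition T fails. For the cost $1\{i\ne o\}$, the upper limit of the average cost is $1$, whereas $J(\alpha)<1$.

*Proof.* Choose $r-1<r_0<\min(r,D)$, then $r_0<r_1<D$, and $b=2r_1$. Again $a=0$. Put $X_k=2^{k!}$ and $Y_k=X_{k-1}^2$.

For each sufficiently large $k$, take a separate copy of the walk on the heights $y_*\le y\le X_k$. On leaving this range the chain goes to $o$. In copy $k$ put
$$V=X_k^{2(r-r_0)}y^{2r_0}.$$
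Then $V\ge y^{2r}$, so $y^{-2}\ge V^{-1/r}$, and (5.1) gives A3 there.

From $o$ the chain enters copy $k$ at height $Y_k$, with a uniform label, with probability
$$q_k=2^{-k}X_k^{-2(r-r_0)}Y_k^{-2r_0}=X_k^{-2(r-r_0)-o(1)}.$$
With the remaining probability it stays at $o$. A3 holds at $o$ with $V(o)=2$.

Draw $\alpha$ from the Cantor measure $\mu$. Fix a control law, a finite set $F$, and an $\varepsilon>0$ with $(\frac12+\varepsilon)^{-1}>2(r-r_0)$. Every small $\varepsilon$ qualifies, because $r-r_0<1$.

Let $T_k$ be the first time that a copy of index at least $k$ is entered. Each copy is finite, and each step in it goes down with probability at least $\frac14$. Hence $T_k$ is finite a.s., and the expected number of visits to $F$ per departure from $o$ is bounded. Also $\sum_{j>k}q_j=o(q_k)$. So, with probability tending to one, the copy entered at $T_k$ is copy $k$, and $F$ has been visited at most $k/q_k$ times before then.

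Before $T_k$, the transition probabilities depend on $\alpha$ only through its $X_{k-1}$-cell. Condition on that cell and on the history up to entry, excluding the new label. Then $\alpha$ has the normalized restriction of $\mu$ to the cell as its distribution. This gives each $y$-cell mass at most
$$(\lambda_ky)^{-d'}Y_k^{d'},\qquad\text{where }\lambda_k=\rho X_{k-1}\to\infty .$$
Lemma 5.1 therefore applies for large $k$, the law being extended arbitrarily above height $X_k$. With conditional probability at least $1-\varepsilon$, the stay in copy $k$ lasts at least
$$n_k=\big\lfloor (X_k/(CY_k))^{1/(1/2+\varepsilon)}\big\rfloor$$
steps. For large $k$ this copy is disjoint from $F$, and $k/(q_kn_k)\to0$ by the choice of $\varepsilon$.

For each large $k$ these events hold together with probability at least $1-2\varepsilon$. They therefore hold for infinitely many $k$ with probability at least $1-2\varepsilon$, and in that case the lower limit in the theorem is zero. Let $\varepsilon\to0$ and apply Fubini's theorem, noting that there are countably many sets $F$. Finally, $J(\alpha)=1-1/E\tau<1$ by Lemma 2.1. ∎

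The last example shows that the vote cannot be replaced by the maximum likelihood estimate.

**Theorem 5.3.** For every $r\ge1$ there is a model satisfying A1–A3, with $K=2$, $A=[0,1]$ and $x_0=o$, in which the following holds. Let $\alpha_n$ be the smallest maximizer of the likelihood, and let $z_n=\zeta(\alpha_n,x_n)$. Then $P_\alpha(\tau=\infty)>0$ for Lebesgue-almost every $\alpha$.

*Proof.* A state other than $o$ is the sequence of heights visited since leaving $o$. The first height is $y_*$, and a fall below $y_*$ leads to $o$. Put $r_1=r+1$. From height $y$ the chain moves to $y\pm1$ with probability $\frac12(1\pm v/y)$, where $v=\frac12+r_1-2r_1g$.

Under control 2, let $g=1$. Under control 1, let
$$g=\min\{1,(2-y|\alpha-\hat\alpha|)^+\},$$
where $\hat\alpha$ is the smallest maximizer of the likelihood of the stored sequence under control 1. This is a valid definition by induction on the length of the sequence. Let $\zeta(\alpha)$ choose control 1 exactly when that control has $g=1$. For large $y_*$, A2 holds, and A3 follows from (5.1) with $r_0=r$, as in Theorem 5.1.

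Throughout the first excursion, the maximum likelihood law uses control 1. Let $P^0$ govern the walk with $g\equiv0$. For large $y_*$,
$$E^0[y_{n+1}^{-1}\mid y_n=y]\le y^{-1}-y^{-3}.$$
Hence $P^0(\tau=\infty)>0$ and $E^0\sum_ny_n^{-3}<\infty$, the sum running over the excursion.

Since $\int_0^1g_n^2\,d\alpha\le4/y_n$, we have $E^0\sum_ng_n^2/y_n^2<\infty$ for almost every $\alpha$. For such $\alpha$, the log-likelihood ratio of $P_\alpha$ to $P^0$ along the excursion is, under $P^0$, an $L^2$-bounded martingale plus an absolutely convergent series. The likelihood ratio thus has a positive limit $\Lambda$, and $P_\alpha(\tau=\infty)\ge E^0[\Lambda;\tau=\infty]>0$. ∎

## 6. DISCUSSION

The results separate sample path stability from stability in expectation. Suppose that $d$ is an integer and
$$D+1<r<(\sqrt K+\sqrt D)^2.$$
Theorem 4.2 then gives condition T and the desired average cost almost surely. Yet $s^*(r)<1$, so by Theorem 5.1 there is a model in which every law has $E_\alpha\tau=\infty$ for some $\alpha$. In this range the pathwise notion of [1] can always be achieved, while a finite mean return time cannot.

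The form of $D$ has a heuristic reading. About $\frac d2\log n$ units of information on the parameter matter over $n$ steps. When the vote is evenly split, acquiring one unit can raise $\log V$ by $K-1$. Learning may therefore multiply $V$ by $n^D$, and the drift can absorb a factor $n^r$.

Several questions remain. We have not treated the critical values $r=D$, $r=D+1$ and $s=s^*(r)$. Each voting law is explicit, but the law that works for every parameter is obtained by a minimax argument, and no claim is made about computing it efficiently. Finally, the Lyapunov function in A3 is common to all parameters. This is what controls the matched processes, and the present argument does not cover families in which each parameter has an unrelated Lyapunov function.
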